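# Steered Learning Rate Perturbation: A Near-$1/T^2$ Rate for FedAvg at Optimal Leakage on Strongly Convex, Second-Order Smooth Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rate perturbation (LRP) is a defense for federated learning in which every local learning rate is drawn from a uniform distribution. Wan et al. proved that FedAvg with LRP has error $O(1/T)$ after $T$ steps. We show that a very weak dependence between the random learning rates can cancel the noise of client sampling, of mini-batch sampling, and of the perturbation itself. We consider finite local datasets, smooth sample losses, and a strongly convex global objective that is second-order smooth at its minimizer. The horizon $T$ is known and tends to infinity with the other parameters fixed. In this setting our steered LRP has last-iterate error $O(\log^3T/T^2)$, without bounded gradients. The learning rates of each upload remain exactly i.i.d. uniform multiples of the schedule. The Kullback–Leibler divergence of the entire run from plain LRP, which we call its leakage, is only $O(\log^2T)$. This cost is optimal, including its constant. For $0<\alpha\le1$, the least leakage with which a non-anticipating rule can guarantee error $T^{-1-\alpha+o(1)}$ is $(c_\kappa\Lambda\alpha^2+o(1))\log^2T$. Here $c_\kappa$ is an explicit ratio of elliptic integrals, and $\Lambda$ is an explicit function of the sampling scheme.

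## 1. Introduction

In federated learning (FL) [2], clients train a common model by uploading updates instead of data. Gradient inversion attacks can reconstruct the data from these updates [19]. Wan et al. [1] proposed to obstruct such attacks by multiplying every local learning rate by an independent $\mathcal U(0,2)$ variable that the server does not see.

**The existing guarantee.** Suppose that $K$ of $N$ clients take $E$ local steps per round, and that the local objectives are $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Let the stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. Up to an initialization term, Theorem 1 of [1] bounds the error by

$$\frac{2\kappa}{\mu(\gamma+T)}\left(\frac{\sigma^2+G^2/3}{N}+6L\Gamma+32(E-1)^2G^2+\frac{N-K}{N-1}\frac{16E^2G^2}{K}\right),\tag{1}$$

where $\gamma=\max\{8\kappa,E\}$ and $\Gamma$ measures heterogeneity. In this bound the perturbation is only an additional source of noise.

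This leads us to ask: *How much independence must the learning rates give up for FedAvg to converge faster than $1/T$?* We keep the server, the sampling of clients and batches, the update directions, the schedule and the uniform marginals of [1]. Only the joint law of the multipliers changes.

Our results are asymptotic in a known horizon $T$. Compared with [1], they add smoothness of the sample losses and second-order smoothness at the optimum. They do not need bounded gradients or convex local objectives. The contributions are the following.

- *A faster rate.* On finite local datasets, steered LRP has error $O(\log^3T/T^2)$ and leaks $O(\log^2T)$ nats over the whole run. If the gradients carry further noise of variance $\sigma^2$ and bounded fourth moment, the only term of order $1/T$ is $\kappa\sigma^2/(\mu KT)$.
- *The exact price.* For every exponent between $1$ and $2$ we determine the least leakage that attains it, up to a factor $1+o(1)$. The lower bound covers all rules that cannot foresee future samples, even if the clients cooperate and know the objective.

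## 2. Related Work

### 2.1. Convergence of FedAvg

The proof of (1) adapts the analysis of Li et al. [3]. For unperturbed FedAvg, Karimireddy et al. [4] and Koloskova et al. [5] removed the bounded gradient assumption. Recent work treats second-order heterogeneity [6] and general variance conditions under partial participation [7]. All these bounds retain the sampling variance in a leading term, which is of order $1/T$ in the strongly convex case.

Rates of order $1/T^2$, up to logarithms, are known when independent sampling is replaced by cyclic or shuffled participation [8, 9]. Shuffling departs from independent sampling by a fixed divergence in every epoch, hence by order $T$ in total. Control variates [4] can also remove sampling noise, but they alter the update directions. Wang and Ji [10] adapt aggregation weights to the participation history in order to correct unknown participation rates. To our knowledge, neither a rate $o(1/T)$ for uniformly perturbed learning rates nor the $\log^2T$ law was known.

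### 2.2. Dependent Randomness

Correlated additive noise is an established tool in private learning [12]. Online thinning shows that a small bias in every sample can greatly reduce discrepancy [11]. Our feedback is a regularized discrete version of a generalized Gaussian bridge [13], and its cost reflects Föllmer's relation between entropy and drift energy [14]. We also use the classical linearization of stochastic approximation [15]. The use of Zolotarev numbers to bound the spectra of Cauchy matrices follows Beckermann and Townsend [16].

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

### 3.1. Federated Averaging (FedAvg)

Each of $N\ge2$ clients holds $n_0$ samples, and $n=Nn_0$. The objective is

$$\mathcal L(W)=\frac1n\sum_{j=1}^n\ell_j(W),$$

with minimizer $W^*$ and minimum $\mathcal L^*$. There are $R$ rounds and $T=RE$ steps. In round $r$, each client $k$ in a set $S_r$ of size $K$ starts from $W_{(r-1)E}$. For $(r-1)E\le t<rE$ it computes

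$$W^k_{t+1}=W^k_t-\eta_tu^k_t\Big(\frac1B\sum_{j\in\xi^k_t}\nabla\ell_j(W^k_t)+\varepsilon^k_t\Big),\qquad \eta_t=\frac{2}{\mu(\gamma+t)}.\tag{2}$$

The server averages the $K$ results to obtain $W_{rE}$. Here $\xi^k_t$ is a batch of size $B$, and $u^k_t\in[0,2]$ is the *multiplier*. The term $\varepsilon^k_t$ is optional external noise.

We assume that $B<n_0$ or $B=n_0=1$. Taking $\varepsilon=0$ gives mini-batch training on finite datasets. Taking $n_0=1$ treats each local objective as a single function accessed through a stochastic gradient oracle, and it includes full-batch training.

### 3.2. Perturbation Rules and Leakage

The *pattern* $\omega_r$ consists of $S_r$ and the batches of round $r$. Let $u_r\in[0,2]^{KE}$ list the multipliers of that round.

A *non-anticipating rule* is a joint law $\mathbb P$ of $(\omega_r,u_r)_{r\le R}$ under which $\omega_r$ has its prescribed distribution and is independent of $(\omega_s,u_s)_{s<r}$. Plain LRP is the rule $\mathbb P_0$ whose multipliers are i.i.d. uniform and independent of the patterns. The *leakage* of a rule is

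$$\mathcal I=\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0).$$

This is the total entropy that the multipliers lose, relative to plain LRP, for an observer who knows all patterns.

## 4. FL with Steered Learning Rate Perturbation

We first explain which part of the noise has to be cancelled. We then state the convergence guarantee and give the algorithm that attains it.

### 4.1. Steering Local LRs

Let $A_r$ be the $n\times KE$ matrix whose columns are the batch indicators of round $r$, divided by $B$. The vector

$$\Delta_r=A_ru_r-\frac{KE}{n}\mathbf 1$$

records the excess weight that each sample receives in that round. To first order, the final error depends on these vectors only through the sums

$$\sum_{r=1}^R(r/R)^\beta\Delta_r,\qquad 1\le\beta\le2\kappa-1.$$

To polynomial accuracy, these power functions span a space of dimension $O(\log T)$. Shrinking one sum by a polynomial factor costs $O(\log T)$ nats. This suggests a total cost of order $\log^2T$, which the theorems below make exact.

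### 4.2. Convergence Analysis

**Assumption 1.** *$\mathcal L$ is $L$-smooth, and every $\nabla\ell_j$ is $L_1$-Lipschitz.*

**Assumption 2.** *$\mathcal L$ is $\mu$-strongly convex, and $\kappa=L/\mu>1$.*

**Assumption 3.** *$\varepsilon^k_t$ is a function of $W^k_t$ and a fresh seed. The seeds are independent of each other, of the patterns and of the multipliers. At every fixed point, the noise has mean zero, second moment at most $\sigma^2$, and fourth moment at most $\sigma_4^4$.*

**Assumption 4.** *$\mathcal L$ has a Hessian $H$ at $W^*$, and $|\nabla\mathcal L(W)-H(W-W^*)|\le L_2|W-W^*|^2$ for all $W$.*

**Assumption 5.** *$S_r$ is a uniform $K$-subset of the clients. Given $S_r$, the batches are independent uniform $B$-subsets of the respective local datasets.*

Assumptions 1, 2 and 4 hold for $\ell_2$-regularized least squares, logistic regression and softmax regression.

Implicit constants, and the letter $C$, may depend on the parameters above, on $\alpha$, and on upper bounds for $|W_0-W^*|$ and $\max_j|\nabla\ell_j(W^*)|$. They do not depend on $T$ or on the model dimension.

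With $\mathsf K(\lambda)=\int_0^{\pi/2}(1-\lambda^2\sin^2\varphi)^{-1/2}d\varphi$, define

$$c_\kappa=\frac{\mathsf K(\sqrt{1-\lambda^2})}{8\pi\,\mathsf K(\lambda)}\quad\text{at }\lambda=\frac{3}{4\kappa-1},\qquad \Lambda=N-1+3E(N-K)+4(n-N).$$

For large $\kappa$ we have $c_\kappa\sim\log\kappa/(4\pi^2)$.

**Theorem 1.** *Under Assumptions 1 to 5, fix $\alpha\in(0,1]$. For all sufficiently large $R$, Algorithm 1 is a non-anticipating rule with the following properties.*

*(a) Given the pattern of a round, the $E$ multipliers of each selected client are exactly i.i.d. $\mathcal U(0,2)$. Given the entire past as well, their density is within a factor $1\pm o(1)$ of the uniform density, uniformly over rounds and histories.*

*(b) The last iterate satisfies*

$$\mathbb E[\mathcal L(W_T)]-\mathcal L^*\le\frac{\kappa\sigma^2}{\mu KT}+O\Big(\frac1{T^{1+\alpha}}+\frac{\log^3T}{T^2}\Big).\tag{3}$$

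*(c) The coordinated version has leakage $\mathcal I\le(c_\kappa\Lambda\alpha^2+o(1))\log^2T$. The local version satisfies this bound with $\Lambda+1$ in place of $\Lambda$.*

*Without Assumption 4, parts (a) and (c) still hold and the error is $O(1/T)$.*

In (3), $\sigma$ measures only the external noise. Mini-batch training on finite datasets has $\sigma=0$, so $\alpha=1$ improves the rate in (1) to $O(\log^3T/T^2)$. In the oracle model $n_0=1$, the quantities $G$, $\Gamma$, $E$ and $N-K$ all disappear from the $1/T$ term. The proof is in Appendix B.

### 4.3. Steering Algorithm

Put

$$\rho=\max\{R^{1-\alpha},\log^3R\},\qquad\delta=\rho^{-1/12},\qquad m=\lceil C_\kappa\log R\rceil,$$

where $C_\kappa$ is fixed in Appendix B. Let $\beta_1,\dots,\beta_m$ be the zeros of the degree-$m$ Chebyshev polynomial, mapped to $[1,2\kappa-1]$. Define

$$b_r=\big((r/R)^{\beta_i}\big)_{i\le m},\qquad P_r=\Big(\rho I+\sum_{s=r+1}^Rb_sb_s^\top\Big)^{-1},\qquad\Sigma=\tfrac13\mathbb E[A_rA_r^\top].\tag{4}$$

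The matrix $\Sigma$ is invertible and block diagonal, with one block per client (Lemma 1). The *local* version uses $\Pi=I$, and the *coordinated* version uses $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The map $\mathrm{clip}$ truncates each coordinate to $[-\delta,\delta]$.

---

**Algorithm 1** FL with steered learning rate perturbation.

Set $X_0=0\in\mathbb R^{m\times n}$. For $r=1,\dots,R$:

1. Compute $y_r=X_{r-1}^\top P_{r-1}b_r$ and $\hat y_r=\mathrm{clip}(y_r)-\mathbb E[\mathrm{clip}(y_r)]$.
2. Sample the pattern. Put $\theta=-A_r^\top\Sigma^{-1/2}\hat y_r$, and let $\theta^k\in\mathbb R^E$ be the part that belongs to client $k$.
3. Each $k\in S_r$ independently draws $u^k$ uniformly from $[0,2]^E$. It keeps $u^k$ with probability $\frac12(1+\langle\theta^k,u^k-\mathbf 1\rangle)$, and otherwise replaces it by $2\cdot\mathbf 1-u^k$.
4. Run the local steps (2) with these multipliers, and average at the server.
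5. Set $Z_r=\Pi\Sigma^{-1/2}\Delta_r$ and $X_r=X_{r-1}+b_rZ_r^\top$.

---

Since $|\theta|=O(\delta)$, step 3 is well defined for large $R$. The rule never looks at a gradient or a data value, so the expectations in step 1 are fixed in advance.

In the local version, each client maintains its own $n_0$ columns of $X_r$ and needs only the round index from the server. In the coordinated version, the clients also share one number per round, the sum of the multipliers.

## 5. Optimality

The leakage in Theorem 1 cannot be reduced, even for quadratic losses with a common Hessian.

**Theorem 2.** *Fix $\mu<L$ and $N,K,E,n_0,B$, and sample as in Assumption 5. For every $R$ there are quadratic losses in dimension $O(\log R)$ that satisfy Assumptions 1 to 4 with $L_1=L$, $L_2=\sigma=0$, $W_0=W^*$ and $|\nabla\ell_j(W^*)|\le1$, and that have the following property. If $\alpha\in(0,1]$ and a sequence of non-anticipating rules achieves*

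$$\mathbb E[\mathcal L(W_T)]-\mathcal L^*\le T^{-1-\alpha+o(1)}$$

*on these losses, then*

$$\mathcal I\ge(c_\kappa\Lambda\alpha^2-o(1))\log^2T.$$

*The rules may be chosen with full knowledge of the losses.*

The coordinated version is therefore asymptotically optimal for every $\alpha$, and the local version is within a factor $1+1/\Lambda$ of optimal. No rule with leakage $o(\log^2T)$, plain LRP included, improves the worst-case exponent in (1). The proof is in Appendix C.

## 6. Discussion

Theorem 1(a) compares the two defenses one upload at a time. Consider an attack that uses the past and the current upload. Its success probability is at most $1+o(1)$ times what it would be if the client used plain LRP in that round. For the whole run, the data processing inequality bounds the divergence between the two laws of the uploads by $\mathcal I$. These are relative statements, and we do not claim that LRP itself gives a formal privacy guarantee. For the coordinated version, they presume that the shared number is kept from the server.

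The results concern a known horizon and fixed problem parameters. Cancelling mini-batch noise costs leakage proportional to $n$ and requires many passes over the data. The oracle model $n_0=1$ avoids this dependence but keeps the term $\kappa\sigma^2/(\mu KT)$. This paper is theoretical, and we have not measured the horizon at which the gain becomes visible.

## 7. Conclusion and Future Work

For strongly convex finite sums under Assumptions 1 to 5, uniformly distributed learning rates can bring FedAvg from the rate $1/T$ to nearly $1/T^2$. The least leakage that achieves this is asymptotic to $c_\kappa\Lambda\log^2T$. It remains to determine the corresponding cost for unknown horizons and for other schedules.

# Appendix

Section A contains the lemmas used in both proofs. Sections B and C prove Theorems 1 and 2.

## A. Key Lemmas

Let $\mathcal F_r$ be generated by the patterns, multipliers and seeds of the first $r$ rounds. Write $s_r=r/R$ and $\bar\Delta_r=\mathbb E[\Delta_r\mid\mathcal F_{r-1}]$. Under every rule, $\Delta_r$ and $Z_r$ are bounded by a constant. Expectation under plain LRP is denoted by $\mathbb E_0$.

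### A.1. The noise of one round

**Lemma 1.** *$\Sigma$ is block diagonal and positive definite, and it commutes with $\Pi$. Moreover, $\mathbb E_0|Z_r|^2$ equals $\Lambda$ in the coordinated version and $\Lambda+1$ in the local version.*

*Proof.* Put $q=K/N$. A normalized batch indicator has mean $\mathbf 1/n_0$ and covariance $\varsigma(I-\mathbf 1\mathbf 1^\top/n_0)$, with $\varsigma>0$ when $B<n_0$. The indicator vector of $S_r$ has covariance $q(1-q)\frac N{N-1}(I-\mathbf 1\mathbf 1^\top/N)$. Conditioning on $S_r$ gives the following eigenvalues.

| Subspace | Dimension | $\Sigma$ | $\mathrm{Cov}(A_r\mathbf 1)$ |
|---|---|---|---|
| Multiples of $\mathbf 1$ | $1$ | $\frac{qE}{3n_0}$ | $0$ |
| Constant on each client, total sum zero | $N-1$ | $\frac{qE}{3n_0}$ | $\frac{q(1-q)E^2N}{n_0(N-1)}$ |
| Sum zero on each client | $n-N$ | $qE\varsigma/3$ | $qE\varsigma$ |

Under $\mathbb P_0$, the vector $\Delta_r$ is centered with covariance $\Sigma+\mathrm{Cov}(A_r\mathbf 1)$. The three subspaces therefore contribute $1$, $N-1+3E(N-K)$ and $4(n-N)$ to $\mathbb E_0|\Sigma^{-1/2}\Delta_r|^2$. The coordinated projection removes the first of these. ∎

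### A.2. Identities for the feedback

In this subsection and the next, (4) is used with arbitrary nodes $\beta_i\in[1,2\kappa-1]$ and any $\rho\ge2m$. Put

$$\tau_r=b_r^\top P_rb_r\le\bar\tau:=m/\rho,\qquad V=\log\det\Big(I+\rho^{-1}\sum_rb_rb_r^\top\Big).$$

The matrix determinant lemma gives $V=\sum_r\log(1+\tau_r)$. Hence $V\le\sum_r\tau_r\le2V$.

**Lemma 2.** *For any vectors $Z_1,\dots,Z_R$, put $X_r=\sum_{s\le r}b_sZ_s^\top$, $y_r=X_{r-1}^\top P_{r-1}b_r$ and $w_r=Z_r+y_r$. Then*

$$\frac{|X_R|^2}{\rho}+\sum_r|Z_r|^2=\sum_r(1+\tau_r)|w_r|^2.\tag{5}$$

*Also $y_r=\sum_{s<r}h_{rs}w_s$, where $h_{rs}=b_r^\top P_sb_s$ satisfies*

$$\sum_{s<r}h_{rs}^2\le(1+\bar\tau)\log(1+\tau_r).\tag{6}$$

*Proof.* The Sherman–Morrison formula gives

$$P_r-P_{r-1}=\frac{P_rb_rb_r^\top P_r}{1+\tau_r},\qquad P_rb_r=(1+\tau_r)P_{r-1}b_r.$$

Thus the increment of $\mathrm{tr}(X_r^\top P_rX_r)$ in round $r$ is

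$$(1+\tau_r)\big(|y_r|^2+2\langle y_r,Z_r\rangle\big)+\tau_r|Z_r|^2=(1+\tau_r)|w_r|^2-|Z_r|^2.\tag{7}$$

Summing and using $P_R=I/\rho$ proves (5).

Next, $X_{r-1}-b_ry_r^\top=P_r^{-1}P_{r-1}X_{r-1}$, so $P_rX_r=P_{r-1}X_{r-1}+P_rb_rw_r^\top$. This gives the formula for $y_r$. Finally, $h_{rs}^2=(1+\tau_s)b_r^\top(P_s-P_{s-1})b_r$. The sum over $s<r$ is therefore at most

$$(1+\bar\tau)\,b_r^\top P_{r-1}b_r=(1+\bar\tau)\frac{\tau_r}{1+\tau_r},$$

which implies (6). ∎

### A.3. The determinant

We use three classical facts. Let $\mathcal J=[3/2,\,2\kappa-1/2]$ and $\chi=1/(4c_\kappa)$.

- *Zolotarev's theorem* (see [16, Section 3]). For $j\ge0$,
$$\tfrac14e^{-\chi j}\le\min_{z_1,\dots,z_j\in\mathcal J}\ \max_{z\in\mathcal J}\ \prod_{i\le j}\Big(\frac{z-z_i}{z+z_i}\Big)^2\le4e^{-\chi j}.$$
- *The Müntz distance formula* [17]. For distinct $z_i>0$ and $z>0$, the squared distance in $L^2[0,1]$ from $s^{z-1/2}$ to the span of the functions $s^{z_i-1/2}$ is $\frac1{2z}\prod_i\big(\frac{z-z_i}{z+z_i}\big)^2$.
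- *Cauchy's determinant* [17]. We have $\det\big(\frac1{z_i+z_l}\big)=\prod_i\frac1{2z_i}\prod_{i<l}\big(\frac{z_i-z_l}{z_i+z_l}\big)^2$.

**Lemma 3.** *Let $m=O(\log R)$ and $\rho=R^{1-\alpha+o(1)}\ge2m$, with $\alpha\in(0,1]$.*

*(a) For any nodes, $V\le(2c_\kappa\alpha^2+o(1))\log^2R$.*

*(b) For $m=\lceil\chi^{-1}\log R\rceil$ there are nodes, independent of $\rho$, for which $V\ge(2c_\kappa\alpha^2-o(1))\log^2R$.*

*Proof.* Put $z_i=\beta_i+1/2$. The Gram matrix of the functions $s^{\beta_i}$ in $L^2[0,1]$ is $\mathsf C=(1/(z_i+z_l))$. Comparing monotone sums with integrals shows that every entry of $\sum_rb_rb_r^\top-R\mathsf C$ lies in $[0,1]$. The operator norm of this difference is at most $m\le\rho/2$, so

$$V=\log\det\big(I+(R/\rho)\mathsf C\big)+O(m).$$

(a) Project the $m$ functions onto the span of the $j$ powers given by Zolotarev's optimal nodes. The projections have a Gram matrix of rank at most $j$. The Gram matrix of the residuals has trace at most $\frac43me^{-\chi j}$, and this bounds the $(j+1)$-st largest eigenvalue of $\mathsf C$. With $x=\log(4mR/(3\rho))=(\alpha+o(1))\log R$, we get

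$$V\le\sum_{j\ge0}\log(1+e^{x-\chi j})+O(m)=\frac{x^2}{2\chi}+O(\log R).$$

(b) Choose the nodes greedily, so that $z_l$ maximizes $\prod_{i<l}\big(\frac{z-z_i}{z+z_i}\big)^2$ over $\mathcal J$. This maximum is at least $\frac14e^{-\chi(l-1)}$. By Cauchy's formula, the leading $j\times j$ minor of $\mathsf C$ is at least $(16\kappa)^{-j}e^{-\chi j^2/2}$.

For a positive semidefinite matrix $M$, $\det(I+M)$ is at least every principal minor of $M$. Taking $j=\lfloor\chi^{-1}\log(R/\rho)\rfloor\le m$ gives

$$V\ge\frac{\log^2(R/\rho)}{2\chi}-O(\log R).\qquad∎$$

### A.4. Expansion of the iterates

Put $x_r=W_{rE}-W^*$ and $g_j=\nabla\ell_j(W^*)$. Define

$$J=\frac{[g_1\cdots g_n]\,\Sigma^{1/2}}{KE},\qquad\psi_r=\frac1{KE}\sum_j\Delta_{r,j}\big(\nabla\ell_j(W^*+x_{r-1})-g_j\big),\qquad\nu_r=\frac1{KE}\sum_{k,t}u^k_t\varepsilon^k_t,$$

where the last sum runs over round $r$. Since $\sum_jg_j=0$, both versions satisfy $JZ_r=\frac1{KE}\sum_j\Delta_{r,j}g_j$. Assumptions 1 and 3 give

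$$|\psi_r|\le C|x_{r-1}|,\qquad\big|\mathbb E[\psi_r\mid\mathcal F_{r-1}]\big|\le C|\bar\Delta_r||x_{r-1}|,\qquad\mathbb E[\nu_r\mid\mathcal F_{r-1}]=0,\qquad\|\nu_r\|_4\le C.\tag{8}$$

**Lemma 4.** *Under any rule, for $p\in\{2,4\}$,*

$$x_r=x_{r-1}-\frac2{\mu r}\big(\nabla\mathcal L(W^*+x_{r-1})+JZ_r+\psi_r+\nu_r\big)+\varrho_r,\qquad\|\varrho_r\|_p\le\frac{C(1+\|x_{r-1}\|_p)}{r^2}.\tag{9}$$

*Suppose also that Assumption 4 holds and that $\max_r\|x_r\|_2=O(1)$. Put $\Xi=2H/\mu-I$ and $\phi_r=\nabla\mathcal L(W^*+x_{r-1})-Hx_{r-1}$. Then*

$$\Big\|x_R+\frac2{\mu R}\sum_rs_r^{\,\Xi}\big(JZ_r+\psi_r+\nu_r+\phi_r\big)\Big\|_2=O(1/R).\tag{10}$$

*The spectrum of $\Xi$ lies in $[1,2\kappa-1]$, so $s_r^{\,\Xi}$ has operator norm at most $s_r$.*

*Proof.* In round $r$ we have $\eta_t=2/(\mu Er)+O(r^{-2})$. By induction over the $E$ local steps, every local iterate is within

$$\frac Cr\Big(1+|x_{r-1}|+\sum_{k,t}|\varepsilon^k_t|\Big)$$

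of $W_{(r-1)E}$. In (2), replace the arguments of the gradients by $W_{(r-1)E}$, and replace $\eta_t$ by $2/(\mu Er)$. Averaging over the selected clients gives (9).

For $r\ge1$ we have $I-2H/(\mu r)=(1-1/r)^{\Xi+I}+O(r^{-2})$ in operator norm. Substitute this into (9), multiply by $s_r^{\,\Xi+I}$, and telescope. The remainders contribute at most $C\sum_rs_r^2r^{-2}=C/R$ in $L^2$. ∎

If $Y$ is measurable with respect to a $\sigma$-field given which $M$ is centered, then

$$\|Y+M\|_p^2\le\|Y\|_p^2+4\|M\|_p^2,\qquad p\in\{2,4\}.\tag{11}$$

For $p=2$ this is orthogonality. For $p=4$, expansion gives $\mathbb E|Y+M|^4\le\mathbb E|Y|^4+8\,\mathbb E|Y|^2|M|^2+3\,\mathbb E|M|^4$, and Cauchy–Schwarz finishes the proof.

**Lemma 5.** *Let $p\in\{2,4\}$ and let $r_0\ge2\kappa$ be a constant. Let $(z_r)$ be adapted, with $\|z_r\|_p=O(1)$ for $r\le r_0$. Suppose that for $r>r_0$,*

$$z_r=z_{r-1}-\frac2{\mu r}\nabla\mathcal L(W^*+z_{r-1})+M_r+e_r,$$

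*where $M_r$ is a martingale difference and, for some numbers $\epsilon_r\ge0$,*

$$\|M_r\|_p\le\frac{C(1+\|z_{r-1}\|_p)}r,\qquad\|e_r\|_p\le\frac{\|z_{r-1}\|_p/4+\epsilon_r}{r}.$$

*Then $\|z_r\|_p^2\le C/r+Cr^{-3}\sum_{s\le r}s^2\epsilon_s^2$.*

*Proof.* Write $a_r=\|z_r\|_p$. Since $2/(\mu r)\le1/L$, the gradient step contracts the distance to $W^*$ by a factor $1-2/r$. Apply (11), followed by $(x+y)^2\le(1+\frac1{4r})x^2+(1+4r)y^2$. This gives

$$a_r^2\le\Big(1-\frac{13}{4r}+\frac C{r^2}\Big)a_{r-1}^2+\frac C{r^2}+\frac{C\epsilon_r^2}r.$$

After a constant number of rounds, the first factor is at most $(1-1/r)^3$. Multiply by $r^3$ and sum. ∎

## B. Proof of Theorem 1

**Step 1: the law of the multipliers.** Given $\mathcal F_{r-1}$ and $\omega_r$, the vector $u^k$ has density

$$1+\langle\theta^k,u^k-\mathbf 1\rangle=1+O(\delta)$$

relative to the uniform law. The vector $\hat y_r$ is centered and independent of $\omega_r$, so $\mathbb E[\theta^k\mid\omega_r]=0$. This proves (a).

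The conditional mean of $u_r$ is $\mathbf 1+\theta/3$. Hence

$$\bar\Delta_r=-\Sigma^{1/2}\hat y_r,\qquad\mathbb E[Z_r\mid\mathcal F_{r-1}]=-\Pi\hat y_r.$$

In particular $\mathbb EZ_r=0$, and so $\mathbb Ey_r=0$ for all $r$. Since $\Pi y_r=y_r$, we can write

$$w_r=Z_r+y_r=M_r+\Pi(y_r-\hat y_r),$$

where $M_r=Z_r-\mathbb E[Z_r\mid\mathcal F_{r-1}]$ is a bounded martingale difference.

**Step 2: clipping is negligible.** Let $y_r^0=\sum_{s<r}h_{rs}M_s$, and let $\mathcal E$ be the event that $|y_r^0|\le\delta/2$ for all $r$. Azuma's inequality and (6) give

$$\mathbb P(\mathcal E^c)\le2nR\exp\big(-\delta^2\rho/(Cm)\big)\le2nR\exp\big(-(\log R)^{3/2}/C\big).$$

This is eventually smaller than any fixed power of $1/R$. We also have the deterministic bounds $|h_{rs}|\le1$ and $|y_r|\le CR$.

Put $d_r=\mathbb E[\mathrm{clip}(y_r)]$. We show by induction that $|d_r|\le R^{-5}$ and that $|y_r|\le\delta$ on $\mathcal E$. Suppose this holds before round $r$. On $\mathcal E$ we then have $y_s-\hat y_s=d_s$ for $s<r$. Thus $|y_r-y_r^0|\le R^{-4}\le\delta/2$, and no clipping occurs in round $r$. Using $\mathbb Ey_r=0$,

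$$|d_r|=\big|\mathbb E[\mathrm{clip}(y_r)-y_r]\big|\le CR\,\mathbb P(\mathcal E^c)\le R^{-5}.$$

This completes the induction. It follows that

$$\|y_r-\hat y_r\|_4=O(R^{-5}),\qquad\|\hat y_r-y_r^0\|_4=O(R^{-4}).\tag{12}$$

By (11) and (12), every deterministic vector $v\in\mathbb R^R$ satisfies

$$\Big\|\sum_sv_sw_s\Big\|_4\le C|v|.\tag{13}$$

Together with (6) and Lemma 3(a), this gives

$$\sum_r\|\bar\Delta_r\|_4^2\le C(V+1)=O(\log^2R).\tag{14}$$

**Step 3: the leakage.** For small $f$ we have $(1+f)\log(1+f)=f+f^2/2+O(|f|^3)$. The conditional divergence of $u^k$ from the uniform law is therefore $(1+O(\delta))|\theta^k|^2/6$. Moreover $\mathbb E[|\theta|^2\mid\mathcal F_{r-1}]=3|\hat y_r|^2$. By the chain rule,

$$\mathcal I=\frac{1+O(\delta)}2\sum_r\mathbb E|\hat y_r|^2.$$

The conditional law of a round has density $1+O(\delta)$ relative to plain LRP. Hence $\mathbb E|M_s|^2\le\mathbb E|Z_s|^2\le(1+O(\delta))\,\mathbb E_0|Z_1|^2$. Orthogonality of the $M_s$, (6) and (12) now yield

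$$\mathcal I\le\frac{1+o(1)}2\,\mathbb E_0|Z_1|^2\;V+o(1).$$

Lemmas 1 and 3(a) prove (c).

**Step 4: the steered sums.** For scalar sequences, the map $Z\mapsto w$ of Lemma 2 is unit lower triangular, and so it is invertible. By (5), the linear maps $w\mapsto Z$ and $w\mapsto X_R$ have norms at most $\sqrt2$ and $\sqrt{2\rho}$. The same maps act on each coordinate of a vector sequence. Applying their adjoints and then (13), we obtain

$$\Big\|\sum_{s\le r}Z_s\Big\|_4\le C\sqrt r,\qquad\|X_R^\top l\|_4\le C\sqrt\rho\,|l|\quad\text{for every fixed }l\in\mathbb R^m.\tag{15}$$

Let $l(\beta)$ be the vector of Lagrange basis polynomials for our nodes, evaluated at $\beta\in[1,2\kappa-1]$. Let $x$ be the image of $\beta$ in $[-1,1]$. Discrete orthogonality of the Chebyshev polynomials $T_i$ gives

$$|l(\beta)|^2=\frac1m\Big(1+2\sum_{i=1}^{m-1}T_i(x)^2\Big)\le2.$$

For $s\in(0,1]$, the function $\beta\mapsto s^\beta$ is analytic and bounded by one in the right half-plane. By Bernstein's approximation theorem [18, Chapter 8], a polynomial of degree less than $m$ approximates it on $[1,2\kappa-1]$ with error $Ce^{-m/C}$, where $C$ depends only on $\kappa$. Interpolation loses a factor of at most $1+\sqrt{2m}$. We can therefore fix $C_\kappa$ so that $|s_r^\beta-\langle l(\beta),b_r\rangle|\le1/R$ for all $r$ and $\beta$. Then (15) gives

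$$\sup_{\beta\in[1,2\kappa-1]}\Big\|\sum_rs_r^\beta Z_r\Big\|_2\le C\sqrt\rho.\tag{16}$$

**Step 5: an a priori bound.** For $r\ge1$ put $z_r=x_r+\frac2{\mu r}J\sum_{s\le r}Z_s$. By (15), $\|z_r-x_r\|_4\le Cr^{-1/2}$.

When (9) is written in terms of $z_r$, the term $JZ_r$ cancels. The martingale part is the centered part of $-\frac2{\mu r}(\psi_r+\nu_r)$, and it satisfies the hypothesis of Lemma 5 by (8). The other terms have the following $L^4$ norms.

- Replacing $x_{r-1}$ by $z_{r-1}$ inside $\nabla\mathcal L$ costs $O(r^{-3/2})$.
- Changing the coefficient of the shift from $1/(r-1)$ to $1/r$ costs $O(r^{-3/2})$.
- The conditional mean of $\psi_r$ contributes at most $C\delta\|x_{r-1}\|_4/r$.
- The remainder $\varrho_r$ contributes at most $C(1+\|x_{r-1}\|_4)/r^2$.

For large $R$ and a large constant $r_0$, Lemma 5 applies with $\epsilon_r=Cr^{-1/2}$. Hence

$$\|x_r\|_4^2\le C/(r+1)\qquad(0\le r\le R).\tag{17}$$

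Assumption 4 has not been used so far. Since $\mathcal L(W_T)-\mathcal L^*\le\frac L2|x_R|^2$, this proves the last sentence of the theorem.

**Step 6: the final error.** We bound the four sums in (10).

Expand each of the $n$ columns of $J$ in an orthonormal eigenbasis of $\Xi$. Then (16) gives $\|\sum_rs_r^{\,\Xi}JZ_r\|_2\le C\sqrt\rho$.

By Assumption 4 and (17), $\|\sum_rs_r^{\,\Xi}\phi_r\|_2\le C\sum_rs_r/r=C$.

Split $\psi_r$ into its centered part and its conditional mean. By (8), (14), (17) and Cauchy–Schwarz,

$$\Big\|\sum_rs_r^{\,\Xi}\psi_r\Big\|_2\le C\Big(\sum_r\frac{s_r^2}r\Big)^{1/2}+C\sum_r\frac{s_r\|\bar\Delta_r\|_4}{\sqrt r}=O(\log R).$$

The terms $u^k_t\varepsilon^k_t$ are orthogonal by Assumption 3, and each multiplier has second moment $4/3$ by (a). So $\mathbb E|\nu_r|^2\le4\sigma^2/(3KE)$, and

$$\mathbb E\Big|\frac2{\mu R}\sum_rs_r^{\,\Xi}\nu_r\Big|^2\le\frac{16\sigma^2}{3\mu^2KER^2}\sum_rs_r^2=\frac{16\sigma^2}{9\mu^2KT}+O(R^{-2}).$$

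Using $(x+y)^2\le\frac98x^2+9y^2$ and $\rho\ge\log^3R$, we conclude that

$$\mathbb E|x_R|^2\le\frac{2\sigma^2}{\mu^2KT}+O(\rho/R^2).$$

Multiplying by $L/2$ proves (b). ∎

## C. Proof of Theorem 2

Take $m$ and the nodes from Lemma 3(b), and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The model $W\in\mathbb R^{m\times n}$ has rows $W^{(i)}$. With $\mathbf e_j$ the standard basis of $\mathbb R^n$, set

$$\ell_j(W)=\sum_{i=1}^m\Big(\frac{\mu(\beta_i+1)}4|W^{(i)}|^2+\frac1{\sqrt m}\langle W^{(i)},\Pi\mathbf e_j\rangle\Big),\qquad W_0=0.$$

The common Hessian has spectrum in $[\mu,L]$. Also $W^*=0$ and $|g_j|\le1$, and $\Xi$ acts on row $i$ as multiplication by $\beta_i$. Every step size $\eta_tu^k_t$ is at most $1/(2L)$, so all iterates stay in the ball of radius $1/\mu$.

Consider rules that attain the stated error. We may restrict attention to horizons with $\mathcal I\le\log^3R$. Let $\Upsilon=\log(d\mathbb P/d\mathbb P_0)$, and let $k_r$ be the divergence of the law of round $r$, given $\mathcal F_{r-1}$, from its law under plain LRP. Then $\mathcal I=\mathbb E\Upsilon=\sum_r\mathbb Ek_r$.

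Define $Z_r=\Pi\Sigma^{-1/2}\Delta_r$ and $X_r=\sum_{s\le r}b_sZ_s^\top$. Pinsker's inequality and Lemma 1 give

$$|\bar\Delta_r|\le C\sqrt{k_r},\qquad\big|\mathbb E[|Z_r|^2\mid\mathcal F_{r-1}]-\Lambda\big|\le C\sqrt{k_r}.\tag{18}$$

**Step 1: a small error forces $X_R$ to be small.** The iterates are bounded, so (8), (9) and (18) allow us to apply Lemma 5 to $x_r$. We take $p=2$ and $\epsilon_r=C(\sqrt{\mathbb Ek_r}+1/r)$, and obtain $\|x_r\|_2^2\le C(1+\mathcal I)/r$. Splitting $\psi_r$ as before, we find

$$\mathbb E\Big|\sum_rs_r^{\,\Xi}\psi_r\Big|\le C\sqrt{1+\mathcal I}+C\sum_rs_r\sqrt{\mathbb Ek_r}\,\sqrt{\frac{1+\mathcal I}r}\le C(1+\mathcal I).$$

Here $\phi_r=\nu_r=0$ and $\sum_rs_r^{\,\Xi}JZ_r=X_R\Sigma^{1/2}/(KE\sqrt m)$. Thus (10) and strong convexity imply

$$\mathbb E|X_R|\le C\sqrt m\,\big(R\|x_R\|_2+1+\mathcal I\big)\le R^{(1-\alpha)/2+o(1)}.$$

Fix $\alpha'\in(0,\alpha)$, and use (4) with $\rho=R^{1-\alpha'}$. By Markov's inequality,

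$$|X_R|^2/\rho\to0\quad\text{in probability}.\tag{19}$$

**Step 2: the noise of a round cannot be reduced.** By Lemma 3(a), $\sum_r\tau_r^2\le2\bar\tau V$ is at most a negative power of $R$. Martingale orthogonality, (18) and Cauchy–Schwarz give

$$\mathbb E\Big|\sum_r\tau_r(|Z_r|^2-\Lambda)\Big|\le C\Big((1+\mathcal I)\sum_r\tau_r^2\Big)^{1/2}\to0.$$

Hence, with probability $1-o(1)$,

$$\sum_r\tau_r|Z_r|^2\ge\Lambda V-1.\tag{20}$$

**Step 3: cancelling the noise costs likelihood.** Define $y_r$ as in Lemma 2, and put $\tilde y_r=(1+\tau_r)y_r$. Let $C_0$ be a deterministic bound on $|Z_r|$. If $|\tilde y_r|>4C_0$, then $|\tilde y_r|^2/(1+\tau_r)+2\langle\tilde y_r,Z_r\rangle\ge0$.

Set $\bar y_r=\tilde y_r$ if $|\tilde y_r|\le4C_0$, and $\bar y_r=0$ otherwise. This vector is bounded and $\mathcal F_{r-1}$-measurable, and it satisfies $\Pi\bar y_r=\bar y_r$. Summing (7) gives

$$\frac{|X_R|^2}\rho\ge\sum_r\Big(\frac{|\bar y_r|^2}{1+\bar\tau}+2\langle\bar y_r,Z_r\rangle+\tau_r|Z_r|^2\Big).\tag{21}$$

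Put $v_r=A_r^\top\Sigma^{-1/2}\bar y_r$. Then

$$\langle\bar y_r,Z_r\rangle=\langle v_r,u_r-\mathbf 1\rangle+\big\langle\Sigma^{-1/2}\bar y_r,\,A_r\mathbf 1-\mathbb EA_r\mathbf 1\big\rangle.$$

Fix $\vartheta\in(0,1)$. Since $\sinh(x)/x\le e^{x^2/6}$, the variable

$$\Psi=\exp\Big(-\vartheta\sum_r\langle v_r,u_r-\mathbf 1\rangle-\frac{\vartheta^2}6\sum_r|v_r|^2\Big)$$

satisfies $\mathbb E_0\Psi\le1$. Consequently $\mathbb E[e^{-\Upsilon}\Psi]\le1$. With probability at least $1-1/R$,

$$\Upsilon\ge-\vartheta\sum_r\langle v_r,u_r-\mathbf 1\rangle-\frac{\vartheta^2}6\sum_r|v_r|^2-\log R.$$

Adding $\vartheta/2$ times (21) cancels the terms $\langle v_r,u_r-\mathbf 1\rangle$ and yields

$$\Upsilon+\frac{\vartheta|X_R|^2}{2\rho}\ge\frac\vartheta2\Big(\frac1{1+\bar\tau}-\vartheta\Big)\sum_r|\bar y_r|^2+\sum_rD_r+\frac\vartheta2\sum_r\tau_r|Z_r|^2-\log R,\tag{22}$$

where

$$D_r=\vartheta\big\langle\Sigma^{-1/2}\bar y_r,\,A_r\mathbf 1-\mathbb EA_r\mathbf 1\big\rangle-\frac{\vartheta^2}2\Big(\frac{|v_r|^2}3-|\bar y_r|^2\Big).$$

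The rule is non-anticipating, so $A_r$ is independent of $\mathcal F_{r-1}$. By the definition of $\Sigma$, $D_r$ is therefore a martingale difference. It satisfies $|D_r|\le C|\bar y_r|$ because $\bar y_r$ is bounded.

By Hoeffding's lemma, $\exp(-a\sum_rD_r-Ca^2\sum_r|\bar y_r|^2)$ has mean at most one for each fixed $a>0$. Hence, with probability at least $1-1/R$,

$$\sum_rD_r\ge-Ca\sum_r|\bar y_r|^2-a^{-1}\log R.$$

Choose $a$ with $Ca\le\vartheta(1-\vartheta)/4$. Since $\bar\tau\to0$, the total coefficient of $\sum_r|\bar y_r|^2$ in (22) is then nonnegative for large $R$. Together with (19) and (20), this shows that with probability $1-o(1)$,

$$\Upsilon\ge\frac{\vartheta\Lambda V}2-O(\log R).$$

**Step 4: conclusion.** Since $\mathbb Ee^{-\Upsilon}\le1$, the negative part of $\Upsilon$ has mean at most one. Lemma 3(b), applied with $\alpha'$, gives

$$\mathcal I=\mathbb E\Upsilon\ge\big(\vartheta\,c_\kappa\Lambda\,\alpha'^2-o(1)\big)\log^2R.$$

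Let $\vartheta\uparrow1$ and $\alpha'\uparrow\alpha$, and use $\log R\sim\log T$. ∎
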